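\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Lip}{\operatorname{Lip}}
\begin{document}

\title{An exact criterion for the well-posedness of nondegenerate advanced stochastic differential equations (ASDEs) with arbitrary delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An advanced stochastic differential equation (ASDE) is a forward equation whose coefficients depend on the conditional law of its own future. The general existence theorems for such equations require a small delay, horizon or Lipschitz constant. This paper has three results that need no smallness. First, for deterministic Lipschitz coefficients and a bounded, uniformly elliptic diffusion coefficient, which may itself depend on the future, we give a necessary and sufficient condition for well-posedness in any dimension: the shooting maps of the associated time-advanced ordinary differential equation (AODE) must be quasi-isometries, uniformly in time. The condition does not involve the diffusion coefficient and is insensitive to bounded changes of the drift, so noise can restore uniqueness where the AODE has many solutions. Second, the same condition characterizes the global well-posedness of nondegenerate forward-backward equations with unbounded Lipschitz data independent of $Z$. Third, the delayed backward equation that is adjoint to a well-posed ASDE is uniquely solvable, and this gives a maximum principle for controlled ASDEs with arbitrary delay.
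\end{abstract}

\section{Introduction}
This paper is about the advanced stochastic differential equation (ASDE)
\begin{equation}\label{CH}
\left\{\begin{aligned}
dx(t)&=b(t,x(t),\zeta(t))dt+\sigma(t,x(t),\zeta(t))dW(t),\quad t\in[0,T],\\
\zeta(t)&=\int_t^{t+\delta}\phi(t,s)x(s)\alpha(ds),\\
x(0)&=x_0,\qquad x(t)=\lambda(t),\quad t\in(T,T+\delta].
\end{aligned}\right.
\end{equation}
Two things separate it from an ordinary SDE. (i) The coefficients at time $t$ act on a forecast of the random variable $\zeta(t)$, for instance on $\E[\zeta(t)|\F_t]$. (ii) The forecast has to agree with the solution that it produces, so the equation cannot be integrated forward step by step. Chen and Huang \cite{ch} introduced Eq.(\ref{CH}) as the adjoint of the backward equations (BSDEs) with time-delayed generators of Delong and Imkeller \cite{di}. They solved it for sufficiently small $\delta$ and proposed that it be studied in its own right. Later theorems keep a restriction of this kind: a small advance or Lipschitz constant in Zheng and Zong \cite{zz}, a small advance in Meng and Shi \cite{ms}, and a small horizon in the work of Hamaguchi \cite{h} on flows of forward-backward equations (FBSDEs). Some restriction is needed, as linear examples show. We determine exactly which one when the noise is nondegenerate.

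We allow the coefficients to depend on the conditional law of the whole future path, and we include a recursive component $y$:
\begin{equation}\label{ASDE}
\left\{\begin{aligned}
dx(t)&=b(t,\mu_t)dt+\sigma(t,\mu_t)dW(t),\qquad x(t_0)=\xi,\\
y(t)&=g(t,\mu_t),\qquad \mu_t=\mathcal L\big((x,y)\,|\,\F_t\big),\qquad t\in[t_0,T].
\end{aligned}\right.
\end{equation}
Here $b,\sigma,g$ are deterministic and Lipschitz for the Wasserstein distance between laws of paths on $[t,T]$, and $\sigma$ is bounded and uniformly elliptic. Removing the noise, and identifying a path with its Dirac mass, we obtain a time-advanced ordinary differential equation (AODE):
\begin{equation}\label{AODE}
\dot q(t)=b(t,(q,r)),\qquad r(t)=g(t,(q,r)),\qquad q(T)=\eta.
\end{equation}
It can always be solved backward from $T$. Denote the solution by $(q^\eta,r^\eta)$. Our main result, Theorem \ref{main}, says that Eq.(\ref{ASDE}) has a unique solution for all initial data, with Lipschitz dependence on $\xi$, \emph{if and only if} there is a constant $N$ such that
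\begin{equation}\label{Q}
|\eta-\eta'|\le N\big(1+|q^\eta(t)-q^{\eta'}(t)|\big)\qquad\text{for all }t\in[0,T],\ \eta,\eta'\in\R^n.
\end{equation}
The shooting maps $\eta\mapsto q^\eta(t)$ are always Lipschitz, so (\ref{Q}) means that they are quasi-isometries, uniformly in $t$. The initial value problem for the AODE is well posed exactly when (\ref{Q}) holds without the term $1$. Thus noise repairs every failure of injectivity that occurs at a bounded scale, and no other. The following examples indicate the scope of the result.\vspace{0.2cm}

{\it Example 1.1} (\emph{Short rate reacting to a bond price}) Let the short rate be $\psi(x(t))$, with $\psi\ge0$ Lipschitz, and let the factor $x$ react to the price of a bond of constant maturity:
\[
dx(t)=b_0(t,x(t),p(t))dt+\sigma_0(t,x(t),p(t))dW(t),\qquad p(t)=\E\Big[e^{-\int_t^{(t+\delta)\wedge T}\psi(x(s))ds}\,\Big|\,\F_t\Big].
\]
With a consol in place of this bond, the model is the FBSDE of Duffie, Ma and Yong \cite{dmy}. With a rolling maturity it is an ASDE, and $\delta$ is not small.\vspace{0.2cm}

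{\it Example 1.2} (\emph{Endogenous volatility}) Let $x$ be a log-price with drift $b_0(t,x(t))$. Its volatility may be a Lipschitz function of the conditional expected shortfall of the coming loss $\max_{t\le s\le (t+\delta)\wedge T}(x(t)-x(s))$. It may also depend on the variance swap rate $\E[\delta^{-1}\int_t^{(t+\delta)\wedge T}y(s)ds|\F_t]$, where $y=\sigma^2$. The first quantity is a nonlinear function of the conditional law of the path, and the second is recursive. Both fit Eq.(\ref{ASDE}).\vspace{0.2cm}

{\it Example 1.3} (\emph{Forward-backward equations}) A Markovian FBSDE whose coefficients do not involve $Z$ is a special case of Eq.(\ref{ASDE}). Nondegenerate FBSDEs were solved on arbitrary intervals by Ma, Protter and Yong \cite{mpy} for smooth data and by Delarue \cite{d1} for Lipschitz data. These works allow dependence on $Z$, but require a bounded terminal function and coefficients bounded in $x$, which makes (\ref{Q}) automatic. For unbounded data there are sufficient conditions, such as the monotonicity of Peng and Wu \cite{pw} and the scalar conditions of Ma, Wu, Zhang and Zhang \cite{mwzz}. The latter are necessary in certain linear cases with constant coefficients. As far as we know, criterion (\ref{Q}) is new even for FBSDEs.\vspace{0.2cm}

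We use several ideas from this literature. The continuation of a Lipschitz decoupling field comes from \cite{d1,mwzz}. Passing from a H\"older estimate to a gradient estimate is the classical route for quasilinear parabolic systems, and was carried out probabilistically by Delarue \cite{d2}. Parabolic smoothing was applied to nonlocal equations of a related type by Yong \cite{y}, for a diffusion coefficient that does not depend on the unknown. Two ingredients are specific to our problem. One converts (\ref{Q}) into a large-scale bound on the decoupling field, by comparing the diffusion with the flow of its own drift. The other is Theorem \ref{smooth}, a Wasserstein estimate on path space that is sublinear in the Lipschitz constant of the coefficients. It replaces the finite parabolic system, which is not available for Eq.(\ref{ASDE}).

Section 2 contains the assumptions, the local theory and the smoothing estimate. Section 3 proves the criterion and shows that its structural assumptions cannot be dropped. Sections 4 and 5 return to the examples, and Section 6 treats the adjoint delayed BSDE and the maximum principle.

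\section{Notations and Preliminaries}
Let $T>0$. Let $(\Omega,\F,\mathbb F,\mathbb P)$ satisfy the usual conditions and carry a $d$-dimensional $\mathbb F$-Brownian motion $W$. Except in Sections 5 and 6, $\mathbb F$ may be larger than the Brownian filtration. We write $\E_t=\E[\,\cdot\,|\F_t]$, $|\cdot|$ for Euclidean norms, $\chi_A$ for indicators, and $L^2_{\mathbb F}$ for the square-integrable progressively measurable processes on the interval under consideration.

Fix $n\ge1$ and $m\ge0$. If $m=0$, the component $y$ is absent. For $\theta=(x,y)$ in the space $\mathbb X=C([0,T];\R^n)\times L^1(0,T;\R^m)$, set
\[
\|\theta\|_{t,s}=\sup_{[t,s]}|x|+\int_t^s|y(s')|ds',\qquad \|\theta\|_t=\|\theta\|_{t,T}.
\]
A pair given only on $[t,T]$ is extended to $[0,t)$ by $(x(t),0)$. Let $\mathcal P$ be the set of probability measures on $\mathbb X$ with finite first moment, and put
\[
\Wa_t(\mu,\mu')=\inf\big\{\E\|\theta-\theta'\|_t:\ \theta\sim\mu,\ \theta'\sim\mu'\big\}.
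\]
This is the Wasserstein distance between the laws of the restrictions to $[t,T]$. By Kantorovich--Rubinstein duality it equals $\sup\int\Psi\,d(\mu-\mu')$, the supremum being over all $\Psi$ with $|\Psi(\theta)-\Psi(\theta')|\le\|\theta-\theta'\|_t$. We give $\mathcal P$ the metric $\Wa_0$ and identify each $\theta$ with its Dirac mass. For a constant $K\ge1$ we assume:

\textbf{(H2.1)} The map $F=(b,\sigma,g):[0,T]\times\mathcal P\to\R^n\times\R^{n\times d}\times\R^m$ is Borel, $|F(t,0)|\le K$, and
\[
|F(t,\mu)-F(t,\mu')|\le K\,\Wa_t(\mu,\mu').
\]

\textbf{(H2.2)} $|\sigma|\le K$ and $\sigma\sigma^\top\ge K^{-1}I$.

An \emph{It\^o pair} on $[t_0,T]$ is a pair $(x,y)$ with $x(t_0)\in L^2(\F_{t_0})$, $dx=B\,dt+S\,dW$ and $B,S,y\in L^2_{\mathbb F}$. We write $\mu_t$ for its regular conditional law given $\F_t$. It is a \emph{solution} of (\ref{ASDE}) if $x(t_0)=\xi$ and $(B,S,y)(t)=F(t,\mu_t)$ a.s., for a.e.\ $t$.

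\begin{rmk}
The present state $x(t)$ is the mean of the time-$t$ marginal of $\mu_t$, so Lipschitz dependence on $x(t)$ is included. Suppose that in Eq.(\ref{CH}) the functions $\phi,\lambda$ are bounded and deterministic, $\alpha$ is finite, and the coefficients are deterministic functions of $(t,x(t))$ and of the conditional law of $\zeta(t)$. The Lipschitz bound $C(|x-x'|+\E_t|\zeta-\zeta'|)$ used in \cite{ch}, together with boundedness at the origin, then gives (H2.1) for every $\delta$.
\end{rmk}

\begin{lem}\label{Laode}
Assume (H2.1). For each $\eta$, Eq.(\ref{AODE}) has a unique solution $\theta^\eta=(q^\eta,r^\eta)\in\mathbb X$. Let $\theta=(q,r)$ be given on $[t,T]$, with $q$ absolutely continuous and $|(\dot q,r)(s)-(b,g)(s,\theta)|\le e(s)$ a.e. Then
\[
\|\theta-\theta^\eta\|_t\le 2\exp(2KT)\Big(|q(T)-\eta|+\int_t^Te(s)ds\Big).
\]
\end{lem}
\begin{proof}
The map $\mathcal I\theta=(\eta-\int_\cdot^Tb(s,\theta)ds,\,g(\cdot,\theta))$ sends $\mathbb X$ to itself and satisfies $\|\mathcal I\theta-\mathcal I\theta'\|_t\le2K\int_t^T\|\theta-\theta'\|_sds$. Hence one of its powers is a contraction. For the estimate, apply Gronwall's inequality to
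\[
\|\theta-\theta^\eta\|_s\le|q(T)-\eta|+2\int_s^T\big(e(s')+K\|\theta-\theta^\eta\|_{s'}\big)ds',\qquad s\in[t,T].\qedhere
\]
\end{proof}

A \emph{feedback} on $[\tau,T]$ is a Borel map $u=(\beta,\Sigma,\gamma):[\tau,T]\times\R^n\to\R^n\times\R^{n\times d}\times\R^m$ such that $u(\cdot,0)$ is bounded and $\Lip(u):=\sup_t\Lip(u(t,\cdot))<\infty$. Let $X^{t,\xi}$ solve
\[
dX(s)=\beta(s,X(s))ds+\Sigma(s,X(s))dW(s),\qquad X(t)=\xi.
\]
Put $\Theta^{t,\xi}=(X^{t,\xi},\gamma(\cdot,X^{t,\xi}))$, and for $a\in\R^n$ let $P_{t,a}$ be the law of $\Theta^{t,a}$. Let $\bar\theta^{t,a}=(\bar x^{t,a},\gamma(\cdot,\bar x^{t,a}))$ be the deterministic pair obtained by replacing $\Sigma$ with $0$.

We use the following standard facts about Lipschitz SDEs. The map $(t,a)\mapsto\Theta^{t,a}$ is continuous into $L^2(\Omega;\mathbb X)$. The flow property holds, and the conditional law of $\Theta^{t,\xi}$ given $\F_t$ is $P_{t,\xi}$. If $\Lip(u)\le L$ and $(x,y)$ is an It\^o pair on $[t,T]$, then
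\begin{equation}\label{std}
\E\|(x,y)-\Theta^{t,\xi}\|_t^2\le C_L\Big(\E|x(t)-\xi|^2+\E\int_t^T|(B,S,y)(s)-u(s,x(s))|^2ds\Big),
\end{equation}
where $C_L$ depends only on $L$ and $T$. Finally, let $L\ge1$, $h\le L^{-2}$ and $k\ge0$. If the drift and the diffusion coefficient of an It\^o process $\rho$ are bounded by $L(k+|\rho|)$, then
\begin{equation}\label{short}
\E\sup_{[t,t+h]}|\rho|^2\le c\,\big(k^2+\E|\rho(t)|^2\big)
\end{equation}
with an absolute constant $c$.

A feedback is a \emph{decoupling field} on $[\tau,T]$ if
\[
u(t,a)=F(t,P_{t,a})\qquad\text{for all }(t,a)\in[\tau,T]\times\R^n.
\]
For $\tau=T$, the formula $u(T,a)=F(T,(a,0))$ defines one.

\begin{prop}\label{Pver}
Assume (H2.1), and let $u$ be a decoupling field on $[\tau,T]$. For $t_0\in[\tau,T]$ and $\xi\in L^2(\F_{t_0})$, the pair $\Theta^{t_0,\xi}$ is the unique solution of (\ref{ASDE}). Moreover, suppose that an It\^o pair on $[t_0,T]$ satisfies $|(B,S,y)(t)-F(t,\mu_t)|\le\varrho(t)$ a.s.\ for a.e.\ $t$, with $\varrho\in L^2_{\mathbb F}$. Then
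\begin{equation}\label{stab}
\E\|(x,y)-\Theta^{t_0,\xi}\|_{t_0}^2\le C\Big(\E|x(t_0)-\xi|^2+\E\int_{t_0}^T\varrho(t)^2dt\Big),
\end{equation}
where $C$ depends only on $K$, $T$ and $\Lip(u)$.
\end{prop}
\begin{proof}
Given $\F_t$, the restriction of $\Theta^{t_0,\xi}$ to $[t,T]$ has law $P_{t,X^{t_0,\xi}(t)}$. Hence $\Theta^{t_0,\xi}$ is a solution. For a pair as in the statement, set $e=(B,S,y)-u(\cdot,x)$. The joint conditional law of $(x,y)$ and $\Theta^{t,x(t)}$ given $\F_t$ is a coupling of $\mu_t$ and $P_{t,x(t)}$. Therefore
\[
|e(t)|\le\varrho(t)+K\Wa_t(\mu_t,P_{t,x(t)})\le\varrho(t)+K\,\E_t\|(x,y)-\Theta^{t,x(t)}\|_t .
\]
By (\ref{std}), $\E|e(t)|^2\le2\E\varrho(t)^2+2K^2C_L\int_t^T\E|e(s)|^2ds$ for a.e.\ $t$. Gronwall's inequality gives $\E\int_{t_0}^T|e|^2\le C\,\E\int_{t_0}^T\varrho^2$, and a second use of (\ref{std}) gives (\ref{stab}). Uniqueness is the case $\varrho=0$.
\end{proof}

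\begin{prop}\label{Pext}
Assume (H2.1). For each $L\ge1$ there is $h=h(L,K,T)>0$ such that every decoupling field on an interval $[\tau,T]$ with $\Lip(u)\le L$ extends to a decoupling field on $[(\tau-h)^+,T]$.
\end{prop}
\begin{proof}
Applying (\ref{std}) to the pair $0$, we get
\[
|u(t,0)|^2\le2K^2\big(1+\E\|\Theta^{t,0}\|_t^2\big)\le2K^2\Big(1+C_L\int_t^T|u(s,0)|^2ds\Big).
\]
So $u(\cdot,0)$ is bounded in terms of $L,K,T$, and for some $C_1=C_1(L,K,T)$,
\begin{equation}\label{tail}
\E\|\Theta^{\tau,\xi}-\Theta^{\tau,\xi'}\|_\tau^2\le C_1\E|\xi-\xi'|^2,\qquad \E\|\Theta^{\tau,\xi}\|_\tau^2\le C_1(1+\E|\xi|^2).
\end{equation}
Let $L'\ge L$ and $h\le(L')^{-2}$. Let $\mathcal S$ be the set of feedbacks $v$ on $[(\tau-h)^+,T]$ that equal $u$ on $[\tau,T]$ and satisfy $\Lip(v)\le L'$ and $|v(t,0)|\le L'$ for $t<\tau$. It is complete for the metric $\mathsf d(v,v')=\sup_{t,a}|v-v'|(t,a)/(1+|a|)$. We mark the objects built from $v$ by an index $v$, and define the Borel function $(\mathcal Tv)(t,a)=F(t,P^v_{t,a})$. It equals $u$ for $t\ge\tau$.

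For $t<\tau$, use (\ref{short}) and $L'h\le1$ on $[t,\tau]$, and (\ref{tail}) on $[\tau,T]$. This gives
\[
\E\|\Theta_v^{t,a}-\Theta_v^{t,a'}\|_t\le C_2|a-a'|,\qquad \big(\E\|\Theta_v^{t,a}\|_t^2\big)^{1/2}\le C_2(1+|a|),
\]
where $C_2$ depends on $C_1$ but not on $L'$. Choose $L'=L\vee K(1+C_2)$. Then $\mathcal T$ maps $\mathcal S$ to itself. By (\ref{std}),
\[
|\mathcal Tv-\mathcal Tv'|^2(t,a)\le K^2C_{L'}\,\E\int_t^\tau|v-v'|^2(s,X_{v'}^{t,a}(s))ds\le K^2C_{L'}(1+C_2)^2h\,\mathsf d(v,v')^2(1+|a|)^2.
\]
For small $h$ the map $\mathcal T$ is thus a contraction, and its fixed point is the extension.
\end{proof}

To iterate Proposition \ref{Pext} we need an a priori bound on $\Lip(u)$. Driving two solutions by the same Brownian motion bounds $\Wa_t(P_{t,a},P_{t,a'})/|a-a'|$ only by an exponential of $\Lip(u)^2$. The next theorem reduces this to a power less than one.

\begin{thm}\label{smooth}
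Let $u$ be a feedback on $[\tau,T]$ with $|\Sigma|\le K$, $\Sigma\Sigma^\top\ge K^{-1}I$ and
\begin{equation}\label{coarse}
|u(t,a)-u(t,a')|\le M(1+|a-a'|)\qquad\text{for all }t,a,a'.
\end{equation}
Put $L=1\vee\Lip(u)$. There are $\nu\in(0,\frac12)$ and $C$, depending only on $n,K,M,T$, such that
\[
\Wa_t(P_{t,a},P_{t,a'})\le C\,L^{1-\nu}|a-a'|\qquad\text{for all }t,a,a'.
\]
\end{thm}
\begin{proof}
In this proof $C$ depends only on $n,K,M,T$. We write $\varepsilon=|a-a'|$ and $\bar x=\bar x^{t,a}$.

\emph{Step 1: distance to the deterministic flow.} By (\ref{coarse}), $\Delta=X^{t,a'}-\bar x$ satisfies
\[
|\Delta(s)|\le\varepsilon+M\int_t^s(1+|\Delta|)ds'+\Big|\int_t^s\Sigma(s',X^{t,a'})dW\Big|.
\]
The second components of $\Theta^{t,a'}$ and $\bar\theta^{t,a}$ differ by at most $M(1+|\Delta|)$. The inequalities of Gronwall and Doob give
\begin{equation}\label{flow}
\big(\E\|\Theta^{t,a'}-\bar\theta^{t,a}\|_{t,s}^2\big)^{1/2}\le C(\varepsilon+\sqrt{s-t}),\qquad t\le s\le T.
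\end{equation}
Since $\bar\theta^{t,a}$ is deterministic, \emph{every} coupling $(\Theta,\Theta')$ of $P_{t,a}$ and $P_{t,a'}$ satisfies
\begin{equation}\label{any}
\E\|\Theta-\Theta'\|_{t,s}\le C(\varepsilon+\sqrt{s-t}).
\end{equation}

\emph{Step 2: total variation at a fixed time.} We use the following theorem of Krylov and Safonov \cite{ks}. Let $w$ be a bounded $C^{1,2}$ solution of $\partial_sw+\frac12\operatorname{tr}(AD^2w)+\langle G,Dw\rangle=0$ on $[0,1)\times\{|z|<1\}$, where $K^{-1}I\le A\le K^2I$ and $|G|\le3M$. Then
\[
|w(0,z)-w(0,0)|\le C|z|^{2\nu}\sup|w|\qquad\text{for }|z|\le\tfrac12,
\]
with $C$ and $\nu\in(0,\frac12)$ depending only on $n,K,M$. We claim that, for $0<h\le1$ with $t+h\le T$,
\begin{equation}\label{TV}
d_{TV}\big(\mathcal L(X^{t,a}(t+h)),\mathcal L(X^{t,a'}(t+h))\big)\le C(\varepsilon/\sqrt h)^{2\nu}.
\end{equation}
The process $h^{-1/2}(X^{t,a'}-\bar x)(t+hs)$, $s\in[0,1]$, starts at $(a'-a)/\sqrt h$ and solves the martingale problem with coefficients
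\begin{align*}
A(s,z)&=\Sigma\Sigma^\top\big(t+hs,\bar x(t+hs)+\sqrt hz\big),\\
G(s,z)&=\sqrt h\,\big[\beta\big(t+hs,\bar x(t+hs)+\sqrt hz\big)-\beta\big(t+hs,\bar x(t+hs)\big)\big].
\end{align*}
The same is true with $a'=a$. The coefficients $G$ and $A^{1/2}$ are Lipschitz in $z$, so this process has the law of the solution of the SDE with these coefficients. Also $|G(s,z)|\le M(1+|z|)$.

Extend $G$ and $A^{1/2}$ in $s$ by their values at the endpoints, and mollify them in $(s,z)$. The bounds $K^{-1/2}I\le A^{1/2}\le KI$ are preserved, and the mollified drift is at most $3M$ on the unit ball. Let $Z^{s,z}$ be the solutions of the mollified SDE. For $\varphi\in C_c^\infty(\R^n)$, the function $w(s,z)=\E\varphi(Z^{s,z}(1))$ is a classical solution of its Kolmogorov equation, so the Krylov--Safonov estimate applies to it. The mollified coefficients have a common Lipschitz constant in $z$ and converge in $L^2(ds)$ for each $z$. Hence the solutions converge in $L^2$, and the estimate passes to the limit. Taking the supremum over $|\varphi|\le1$ proves (\ref{TV}) for $\varepsilon\le\sqrt h/2$. For larger $\varepsilon$ it is trivial.

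\emph{Step 3: a H\"older estimate on path space.} We show that
\begin{equation}\label{holder}
\Wa_t(P_{t,a},P_{t,a'})\le C(\varepsilon^\nu+\varepsilon).
\end{equation}
If $\varepsilon\ge1$ or $\varepsilon\ge T-t$, this follows from (\ref{any}). Otherwise put $t_1=t+\varepsilon$. By (\ref{TV}) with $h=\varepsilon$, the two states at time $t_1$ have a coupling $(\xi_1,\xi_1')$ with $\mathbb P(\xi_1\ne\xi_1')\le C\varepsilon^\nu$. Given $(\xi_1,\xi_1')$, draw the two paths on $[t,t_1]$ from their conditional laws. Independently, draw the two continuations from $P_{t_1,\xi_1}$ and $P_{t_1,\xi_1'}$, taking them equal when $\xi_1=\xi_1'$. By the Markov property this is a coupling of $P_{t,a}$ and $P_{t,a'}$. Apply (\ref{any}) on $[t,t_1]$, and conditionally on $[t_1,T]$. The cost of the coupling is at most
\[
C\sqrt\varepsilon+C\,\E\big[(1+|\xi_1-\xi_1'|)\chi_{\{\xi_1\ne\xi_1'\}}\big]\le C(\sqrt\varepsilon+\varepsilon^\nu),
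\]
which proves (\ref{holder}).

\emph{Step 4: the Lipschitz estimate.} Now put $h=L^{-2}$ and $t_1=t+h$. If $t_1\ge T$, then (\ref{short}) and $Lh\le1$ give $\E\|\Theta^{t,a}-\Theta^{t,a'}\|_t\le C\varepsilon$. So let $t_1<T$. By the triangle inequality along the segment from $a$ to $a'$, we may assume $\varepsilon\le\sqrt h$.

Let $\Psi$ be $1$-Lipschitz for $\|\cdot\|_t$. For $\omega\in C([t,t_1];\R^n)$, let $V(\omega)$ be the expectation of $\Psi$ at the pair that equals $(\omega,\gamma(\cdot,\omega))$ on $[t,t_1]$ and $\Theta^{t_1,\omega(t_1)}$ on $[t_1,T]$. By (\ref{holder}) at time $t_1$ and $Lh\le1$,
\begin{equation}\label{V}
|V(\omega)-V(\omega')|\le C\sup_{[t,t_1]}|\omega-\omega'|+C|\omega(t_1)-\omega'(t_1)|^\nu.
\end{equation}
Let $X,X'$ be the restrictions of $X^{t,a},X^{t,a'}$ to $[t,t_1]$. By the Markov property, $\int\Psi\,d(P_{t,a}-P_{t,a'})=\E V(X)-\E V(X')$.

We interpolate between $X$ and $X'$ by a coupling with a singular drift, in the spirit of Wang \cite{w}. Let $\kappa(s)=(t_1-s)/h$, and let $\rho$ solve
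\[
d\rho=\frac{\beta(s,X+\kappa\rho)-\beta(s,X)}{\kappa}\,ds+\frac{\Sigma(s,X+\kappa\rho)-\Sigma(s,X)}{\kappa}\,dW,\qquad\rho(t)=a'-a.
\]
The coefficients are $L$-Lipschitz in $\rho$ and vanish at $\rho=0$. So $\rho$ exists on $[t,t_1]$, and $\E\sup|\rho|^2\le c\varepsilon^2$ by (\ref{short}). The process $\widetilde X=X+\kappa\rho$ starts at $a'$ and ends at $X(t_1)$. Thus (\ref{V}) gives
\begin{equation}\label{first}
|\E V(X)-\E V(\widetilde X)|\le C\varepsilon.
\end{equation}
Furthermore,
\begin{equation}\label{tildeX}
d\widetilde X=\beta(s,\widetilde X)ds+\Sigma(s,\widetilde X)(dW-\psi\,ds),\qquad\psi=h^{-1}\big[\Sigma^\top(\Sigma\Sigma^\top)^{-1}\big](s,\widetilde X)\,\rho,
\end{equation}
and $|\psi|^2\le K|\rho|^2/h^2$.

Let $\widetilde\pi,\pi'$ be the laws of $\widetilde X,X'$, and let $\mathsf H^2=\int(\sqrt{d\widetilde\pi}-\sqrt{d\pi'})^2$ be their squared Hellinger distance. Then
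\begin{equation}\label{hell}
\mathsf H^2\le\tfrac12\,\E\int_t^{t_1}|\psi|^2ds\le C\varepsilon^2/h.
\end{equation}
To see this, suppose first that $\psi$ is bounded. By Girsanov's theorem, $\widetilde X$ has law $\pi'$ under the measure $\mathbb Q$ with density $\exp(\int\psi^\top dW-\frac12\int|\psi|^2ds)$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\E\int|\psi|^2ds$. Relative entropy decreases under measurable maps and dominates the squared Hellinger distance, which gives (\ref{hell}). In general, switch $\psi$ off in the SDE (\ref{tildeX}) once $|\rho|$ reaches the level $j$. The resulting process equals $\widetilde X$ on $\{\sup|\rho|<j\}$, so its law tends to $\widetilde\pi$ in total variation as $j\to\infty$, and (\ref{hell}) follows.

By (\ref{flow}) and $\varepsilon\le\sqrt h$, the suprema of $|\widetilde X-\bar x|$ and $|X'-\bar x|$ over $[t,t_1]$ have $L^2$ norm at most $C\sqrt h$. Hence (\ref{V}) gives $\int(V-V(\bar x))^2d(\widetilde\pi+\pi')\le Ch^\nu$. By the Cauchy--Schwarz inequality,
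\[
|\E V(\widetilde X)-\E V(X')|\le\mathsf H\Big(2\int(V-V(\bar x))^2d(\widetilde\pi+\pi')\Big)^{1/2}\le C\varepsilon\,h^{(\nu-1)/2}=CL^{1-\nu}\varepsilon.
\]
Add (\ref{first}) and take the supremum over $\Psi$.
\end{proof}

\section{Well-posedness of the ASDE with arbitrary delay}
We now come to the main result.

\begin{thm}[Necessary and sufficient condition]\label{main}
Let (H2.1) and (H2.2) hold. The following are equivalent.
\begin{itemize}
\item[(i)] The solutions of the AODE (\ref{AODE}) satisfy (\ref{Q}) for some $N$.
\item[(ii)] For every initial time $t\in[0,T]$ and every $a\in\R^n$, Eq.(\ref{ASDE}) has a solution $(x^{t,a},y^{t,a})$, and these solutions can be chosen so that
\[
\sup_{t\in[0,T]}\ \sup_{|a-a'|\le1}\E\sup_{[t,T]}|x^{t,a}-x^{t,a'}|<\infty.
\]
\item[(iii)] For every $t\in[0,T]$ and $\xi\in L^2(\F_t)$, Eq.(\ref{ASDE}) has a unique solution $(x^{t,\xi},y^{t,\xi})$, and there is a constant $C$, independent of $t,\xi,\xi'$, such that
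\[
\E\|(x^{t,\xi},y^{t,\xi})-(x^{t,\xi'},y^{t,\xi'})\|_t^2\le C\,\E|\xi-\xi'|^2.
\]
\item[(iv)] There is a decoupling field on $[0,T]$.
\end{itemize}
In this case we call Eq.(\ref{ASDE}) \emph{well posed}. Its solution $x$ is then a Markov diffusion with Lipschitz coefficients, adapted to the filtration generated by $\xi$ and $W$, and the stability estimate (\ref{stab}) holds.
\end{thm}
\begin{proof}
Proposition \ref{Pver} shows that (iv) implies (iii) and the last assertions. Clearly (iii) implies (ii). We prove that (iv) implies (i), and that each of (i) and (ii) implies (iv).

\emph{Step 1: (iv) implies (i).} The deterministic pair $\theta^\eta$ is an It\^o pair with $S=0$, and
\[
|(B,S,y)(s)-F(s,\theta^\eta)|=|\sigma(s,\theta^\eta)|\le K.
\]
Apply (\ref{stab}) on $[t,T]$ with $\varrho=K$ and $\xi=q^\eta(t)$, first to $\theta^\eta$ and then to $\theta^{\eta'}$. The triangle inequality gives
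\[
|\eta-\eta'|\le\|\theta^\eta-\theta^{\eta'}\|_t\le C\big(1+|q^\eta(t)-q^{\eta'}(t)|\big).
\]

\emph{Step 2: under (i), all decoupling fields satisfy (\ref{coarse}) with a common $M$.} Let $u$ be a decoupling field on some $[\tau,T]$. In this step $C$ depends only on $K,N,T$. Put
\[
D(t)=\sup_a\E\|\Theta^{t,a}-\bar\theta^{t,a}\|_t,\qquad R(t)=\int_t^TD(s)ds.
\]
The function $D$ is lower semicontinuous. It is bounded by (\ref{std}), since $|\Sigma|\le K$, although that bound depends on $\Lip(u)$.

Fix $(t,a)$ and write $\bar\theta^{t,a}=(\bar x,\bar y)$. For a.e.\ $s\ge t$ we have $(\dot{\bar x},\bar y)(s)=(b,g)(s,P_{s,\bar x(s)})$. Also $\bar\theta^{t,a}=\bar\theta^{s,\bar x(s)}$ on $[s,T]$. Therefore
\[
|(\dot{\bar x},\bar y)(s)-(b,g)(s,\bar\theta^{t,a})|\le KD(s).
\]
So the flow of $\beta$ solves the AODE approximately, and Lemma \ref{Laode} gives
\[
\|\bar\theta^{t,a}-\theta^\eta\|_t\le CR(t),\qquad\text{where }\eta=\bar x^{t,a}(T).
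\]
In particular $|a-q^\eta(t)|\le CR(t)$. Let $\eta'$ correspond to $a'$ in the same way. By (\ref{Q}),
\[
|\eta-\eta'|\le C(1+|a-a'|+R(t)).
\]
Lemma \ref{Laode} also gives $\|\theta^\eta-\theta^{\eta'}\|_t\le C|\eta-\eta'|$. Consequently
\begin{equation}\label{key}
|u(t,a)-u(t,a')|\le K\big(2D(t)+\|\bar\theta^{t,a}-\bar\theta^{t,a'}\|_t\big)\le C\big(1+|a-a'|+D(t)+R(t)\big).
\end{equation}

We insert (\ref{key}) into the equation for $\Delta=X^{t,a}-\bar x^{t,a}$. Since $\int_t^T(D+R)ds\le(1+T)R(t)$,
\[
|\Delta(s)|\le C(1+R(t))+C\int_t^s|\Delta|ds'+\Big|\int_t^s\Sigma(s',X^{t,a})dW\Big|.
\]
Thus $\E\sup_{[t,T]}|\Delta|\le C(1+R(t))$. By (\ref{key}) again, the same bound holds for
$\E\int_t^T|\gamma(s,X^{t,a})-\gamma(s,\bar x^{t,a})|ds$. Hence
\[
D(t)\le C\Big(1+\int_t^TD(s)ds\Big).
\]
Gronwall's inequality gives $D\le C$, and (\ref{key}) becomes (\ref{coarse}) with $M=M(K,N,T)$.

\emph{Step 3: the same conclusion holds under (ii).} Let $N'$ be the supremum in (ii), and let $u$ be a decoupling field on $[\tau,T]$. By Proposition \ref{Pver}, $x^{t,a}=X^{t,a}$ for $t\ge\tau$. Cutting the segment from $a$ to $a'$ into pieces of length at most one, we get $\E\sup|X^{t,a}-X^{t,a'}|\le N'(1+|a-a'|)$. The function
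\[
M(t)=\sup_{a,a'}\frac{|u(t,a)-u(t,a')|}{1+|a-a'|}
\]
is bounded and Borel. From $|u(t,a)-u(t,a')|\le K\E\|\Theta^{t,a}-\Theta^{t,a'}\|_t$ we obtain
\[
M(t)\le KN'+K(1+N')\int_t^TM(s)ds.
\]
Gronwall's inequality gives (\ref{coarse}) with $M=M(K,N',T)$.

\emph{Step 4: continuation.} Assume (i) or (ii), and let $u$ be any decoupling field on any interval $[\tau,T]$. By (H2.2) and Step 2 or 3, Theorem \ref{smooth} applies with constants $C,\nu$ that do not depend on $u$ or $\tau$. Since $u(t,a)=F(t,P_{t,a})$, it gives
\[
\Lip(u)\le KC\,(1\vee\Lip(u))^{1-\nu}.
\]
Hence $\Lip(u)\le L^*:=1\vee(KC)^{1/\nu}$. Starting from $\tau=T$, we can therefore apply Proposition \ref{Pext} repeatedly with the fixed step $h(L^*,K,T)$. After finitely many steps we reach $\tau=0$, which proves (iv).
\end{proof}

\begin{cor}\label{Cor}
Let (H2.1) and (H2.2) hold.
\begin{itemize}
\item[(a)] Well-posedness is unaffected if $\sigma$ is replaced by any other coefficient satisfying these assumptions, or if bounded maps satisfying (H2.1) are added to $b$ and $g$.
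\item[(b)] Suppose that $b-b_0$ is bounded, where $b_0$ satisfies (H2.1) and depends only on the law of the component $x$. Then Eq.(\ref{ASDE}) is well posed if and only if the solutions of $\dot q(t)=b_0(t,q)$, $q(T)=\eta$, satisfy (\ref{Q}).
\item[(c)] If in (b) the value $b_0(t,q)$ depends on the path $q$ only through $q(t)$, then Eq.(\ref{ASDE}) is well posed, whatever the delay, the horizon and the Lipschitz constants.
\end{itemize}
\end{cor}
\begin{proof}
The AODE does not involve $\sigma$. In (a) and (b), the solution of one AODE solves the other up to a bounded error. By Lemma \ref{Laode}, used with $m=0$ in (b), the two shooting maps differ by a bounded amount, which does not affect (\ref{Q}). In (c) the equation for $q$ is a Lipschitz ODE, and (\ref{Q}) follows from Gronwall's inequality.
\end{proof}

\begin{rmk}\label{sharp}
Each of the three structural assumptions is needed for (\ref{Q}) to imply well-posedness. In all the equations below the drift is bounded, so (\ref{Q}) holds.

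(a) \emph{Ellipticity.} Let $T=1$ and
\[
dx(t)=2\sin\big(\E_t[x(1)]\big)dt+\epsilon\,dW(t),\qquad x(0)=0.
\]
For $\epsilon=0$, the function $x(t)=t\eta$ is a solution for each of the three roots of $\eta=2\sin\eta$. For every $\epsilon\ne0$ there is exactly one solution, by Corollary \ref{Cor}(c).

(b) \emph{Deterministic coefficients.} The equation $dx(t)=2\sin(\E_t[x(1)]-W(t))dt+dW(t)$, $x(0)=0$, has the three solutions $W(t)+t\eta$, with $\eta$ as in (a).

(c) \emph{Boundedness of $\sigma$.} Let $n=d=2$, $\varphi(a)=\sqrt{1+|a|^2}$, and $dx(t)=\E_t[\varphi(x(T))]\,dW(t)$. The diffusion coefficient satisfies (H2.1) and is uniformly elliptic. Suppose that a solution on $[0,T]$ exists, and put $k(t)=\E\varphi(x(t))$. The Laplacian of $\varphi$ is at least $1/\varphi$, so It\^o's formula and the Cauchy--Schwarz inequality give
\[
\dot k(t)\ge\frac12\E\Big[\frac{(\E_t[\varphi(x(T))])^2}{\varphi(x(t))}\Big]\ge\frac{k(T)^2}{2k(t)}.
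\]
Hence $k(T)^2-k(0)^2\ge Tk(T)^2$. So for $T\ge1$ there is no solution.
\end{rmk}

In particular, Theorem \ref{main} does not replace the small-delay theorem of \cite{ch} for random or degenerate coefficients, nor for the multiplicative noise in the linear adjoint equations of that paper.

\section{Application I: Equations driven by forecasts}
In Example 1.1, let $b_0,\sigma_0$ be Lipschitz in $(x,p)$ uniformly in $t$, with $b_0(\cdot,0,0)$ bounded and $\sigma_0$ bounded and uniformly elliptic. The discount factor is a Lipschitz function of the path, so (H2.1) holds. As $p(t)\in[0,1]$, the drift differs from $b_0(t,x(t),0)$ by a bounded amount. In Example 1.2, the expected shortfall at level $\alpha$ of a loss $\ell$ is $\inf_z\{z+\alpha^{-1}\E(\ell-z)^+\}$, which is $\alpha^{-1}$-Lipschitz for the Wasserstein distance. So (H2.1) and (H2.2) hold if $b_0$ is as above and the volatility is bounded and bounded away from zero. Corollary \ref{Cor}(c) now gives the following.

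\begin{prop}
Under these conditions, the models of Examples 1.1 and 1.2 are well posed for every $\delta>0$ and $T>0$.
\end{prop}

We turn to drifts that are unbounded in the forecast. Put $x_{\delta^+}(t)=\E_t[x(t+\delta)]$ for $t\le T-\delta$, and $x_{\delta^+}(t)=0$ otherwise. Consider
\begin{equation}\label{point}
dx(t)=\big\{b_0(t,x(t),x_{\delta^+}(t))+b_1(t,\mu_t)\big\}dt+\sigma(t,\mu_t)dW(t).
\end{equation}
Here $m=0$, $b_1$ is bounded, and $(b_1,\sigma)$ satisfies (H2.1) and (H2.2). The Borel function $b_0(t,x,x')$ is $K$-Lipschitz in $(x,x')$ and bounded at the origin. For linear $b_0$, mere existence is already equivalent to the criterion.

\begin{prop}
Let $b_0(t,x,x')=Ax+\bar Ax'$ with $n\times n$ matrices $A,\bar A$, and let $Q$ solve the matrix AODE
\[
\dot Q(t)=AQ(t)+\bar AQ(t+\delta),\qquad Q(T)=I,\qquad Q(t)=0\ \text{ for }t>T.
\]
If $\det Q(t)\ne0$ for all $t\in[0,T]$, then Eq.(\ref{point}) is well posed. If $\det Q(t_0)=0$ for some $t_0\in[0,T]$, then there is a half-space of points $a$ for which Eq.(\ref{point}) has no solution with $x(t_0)=a$.
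\end{prop}
\begin{proof}
The shooting map of $b_0$ is $\eta\mapsto Q(t)\eta$, and $Q$ is continuous on $[0,T]$. So the first assertion follows from Corollary \ref{Cor}(b). For the second, let $z$ be a unit vector with $z^\top Q(t_0)=0$, and let $x$ be a solution with $x(t_0)=a$. The mean $\E x(\cdot)$ solves the linear AODE up to an error of at most $\sup|b_1|$. By Lemma \ref{Laode}, $|a-Q(t_0)\E x(T)|\le C$ with $C$ independent of $a$. Hence $z^\top a\le C$.
\end{proof}

For $n=1$, the method of steps gives
\[
Q(t)=e^{-A(T-t)}\sum_{0\le j\le(T-t)/\delta}\frac{(-\bar Ae^{A\delta})^j\,(T-t-j\delta)^j}{j!}.
\]
For example, if $\delta<T\le2\delta$, the nonlinear equation (\ref{point}) is well posed if and only if $\bar Ae^{A\delta}(T-\delta)<1$. If $\bar A\le0$ it is always well posed, and this extends to nonlinear $b_0$.

\begin{prop}
If $n=1$ and $b_0(t,x,x')$ is nonincreasing in $x'$, then Eq.(\ref{point}) is well posed for every $\delta$ and $T$.
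\end{prop}
\begin{proof}
Let $\eta>\eta'$, and let $\Delta=q^\eta-q^{\eta'}$ be the difference of the solutions of the AODE with drift $b_0$. On any interval $(t,T]$ where $\Delta>0$ we have $\dot\Delta\le K\Delta$, and so $\Delta(t)\ge e^{-KT}(\eta-\eta')$. Thus $\Delta$ has no zero, and this bound holds on $[0,T]$. Apply Corollary \ref{Cor}(b).
\end{proof}

\section{Application II: Forward-backward equations with unbounded data}
From now on $\mathbb F$ is the augmented Brownian filtration. We return to Example 1.3 and consider
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX(t)&=b_0(t,X(t),Y(t))dt+\sigma_0(t,X(t),Y(t))dW(t),\qquad &X(t_0)&=\xi,\\
-dY(t)&=f(t,X(t),Y(t))dt-Z(t)dW(t),\qquad &Y(T)&=\Phi(X(T)).
\end{aligned}\right.
\end{equation}
The coefficients are deterministic, Borel, Lipschitz in $(x,y)$ uniformly in $t$, and bounded at the origin. The coefficient $\sigma_0$ is bounded and uniformly elliptic. The dimensions are arbitrary.

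\begin{prop}
Eq.(\ref{FB}) has a unique square-integrable solution for all $(t_0,\xi)$, with $(X,Y)$ Lipschitz in $\xi$ as in Theorem \ref{main}(iii), if and only if (\ref{Q}) holds for the solutions of the ODE
\[
\dot q=b_0(t,q,r),\qquad\dot r=-f(t,q,r),\qquad q(T)=\eta,\quad r(T)=\Phi(\eta).
\]
\end{prop}
\begin{proof}
Set
\[
g(t,\mu)=\int\Big[\Phi(x(T))+\int_t^Tf(s,x(s),y(s))ds\Big]d\mu,\qquad(b,\sigma)(t,\mu)=(b_0,\sigma_0)\Big(t,\int x(t)d\mu,\,g(t,\mu)\Big).
\]
Then (H2.1) and (H2.2) hold, and (\ref{AODE}) is the stated ODE. If $(X,Y,Z)$ solves (\ref{FB}), then $(X,Y)$ solves (\ref{ASDE}). Conversely, let $(x,y)$ solve (\ref{ASDE}). The continuous version $Y$ of $\E_t[\Phi(x(T))+\int_t^Tf(s,x(s),y(s))ds]$ equals $y$ almost everywhere, and martingale representation determines $Z$. Now apply Theorem \ref{main}.
\end{proof}

For $b_0(t,x,y)=y$ and $f=0$, the shooting map is $\eta\mapsto\eta-(T-t)\Phi(\eta)$. The criterion then holds for all $T$ whenever $-\Phi$ is within bounded distance of a monotone map, for any admissible $\sigma_0(t,x,y)$. Such data need be neither bounded nor monotone.

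Theorem \ref{main} applies in the same way to
\[
y(t)=\E_t\Big[\Phi\big(t,x(t),\E_t[x(T)],x(T)\big)+\int_t^Tf\big(t,s,x(t),\E_t[x(s)],x(s),y(s)\big)ds\Big].
\]
This is the diagonal of a flow of FBSDEs in the sense of \cite{h}, in the case where the generator does not involve the off-diagonal unknowns. For deterministic Lipschitz coefficients with $\sigma_0$ as above, the short horizon required there is thus replaced by a necessary and sufficient condition.

\section{Application III: A maximum principle via a delayed BSDE}
In \cite{ch} the state is a delayed BSDE and the adjoint is an ASDE. We exchange their roles. Let $U\subset\R^k$ be nonempty, compact and convex, and consider
\begin{equation}\label{ctrl}
dx(t)=b(t,x(t),x_{\delta^+}(t),v(t))dt+\sigma(t,x(t),x_{\delta^+}(t),v(t))dW(t),\qquad x(0)=x_0.
\end{equation}
A control is a Borel function $v:[0,T]\to U$, that is, a policy announced in advance. We do not use general adapted controls, because they make the coefficients random, and the state then need not be unique (compare Remark \ref{sharp}(b)). The functional to be maximized is
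\[
J(v)=\E\Big[\int_0^Tl(t,x(t),v(t))dt+\Phi(x(T))\Big].
\]

\textbf{(H6.1)} The deterministic Borel functions $b,\sigma,l,\Phi$ are bounded at the origin and continuously differentiable in $(x,x',v)$, with bounded derivatives. The coefficient $\sigma$ is bounded and uniformly elliptic, and (\ref{Q}) holds for one control.

A change of control is a bounded change of the drift. By Corollary \ref{Cor}(a), Eq.(\ref{ctrl}) is therefore well posed for every control. Define the Hamiltonian
\[
H(t,x,x',v,Y,Z)=l(t,x,v)+\langle b(t,x,x',v),Y\rangle+\langle\sigma(t,x,x',v),Z\rangle.
\]
Fix a control $\bar v$ with state $x$. We write $H_x(t)$, $b_x(t)$, and so on, for derivatives evaluated at the point $(t,x(t),x_{\delta^+}(t),\bar v(t),Y(t),Z(t))$. The adjoint equation is the following BSDE with time-delayed generator:
\begin{equation}\label{adj}
-dY(t)=\big\{H_x(t)+H_{x'}(t-\delta)\chi_{[\delta,T]}(t)\big\}dt-Z(t)dW(t),\qquad Y(T)=\Phi_x(x(T)).
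\end{equation}
Its coefficients are random, it is delayed in both $Y$ and $Z$, and nothing in it is small. Its solvability is therefore part of the assertion.

\begin{thm}
Let (H6.1) hold, with any $\delta>0$. Then Eq.(\ref{adj}) has a unique solution $(Y,Z)\in L^2_{\mathbb F}\times L^2_{\mathbb F}$. If $\bar v$ is optimal, then for a.e.\ $t$,
\[
\langle\E[H_v(t)],\bar v(t)\rangle=\max_{v\in U}\langle\E[H_v(t)],v\rangle.
\]
\end{thm}
\begin{proof}
Identify an It\^o process $w=w(0)+\int B\,dt+\int S\,dW$ with the element $(w(0),B,S)$ of the Hilbert space $\mathcal H=\R^n\times L^2_{\mathbb F}\times L^2_{\mathbb F}$. Set
\[
\Lambda w=(b_xw+b_{x'}w_{\delta^+},\ \sigma_xw+\sigma_{x'}w_{\delta^+}),\qquad\mathcal A_sw=\big(w(0),\,(B,S)-\chi_{[s,T]}\Lambda w\big).
\]
We have $\E|\Lambda w(t)|^2\le C\,\E\sup_{[t,T]}|w|^2$. So the operators $\mathcal A_s$ are bounded on $\mathcal H$, and $\|\mathcal A_s-\mathcal A_{s'}\|\le C|s-s'|^{1/2}$.

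We first show that $\mathcal A_0$ is invertible. Apply (\ref{stab}) on $[s,T]$ to the process $x+\epsilon w$, with $\xi=x(s)$. Its error in Eq.(\ref{ctrl}), divided by $\epsilon$, tends to $(B,S)-\Lambda w$ in $L^2_{\mathbb F}$ by dominated convergence. Hence
\[
\E\sup_{[s,T]}|w|^2\le C\Big(\E|w(s)|^2+\E\int_s^T|(B,S)-\Lambda w|^2dt\Big)\le C\|\mathcal A_sw\|^2.
\]
It follows that $\|w\|\le C\|\mathcal A_sw\|$, with $C$ independent of $s$. Since $\mathcal A_T$ is the identity, a Neumann series carries invertibility from $s=T$ to $s=0$ in finitely many steps of equal length.

Next put
\[
\ell(w)=\E\Big[\langle\Phi_x(x(T)),w(T)\rangle+\int_0^T\langle l_x,w\rangle dt\Big].
\]
Given $p=(y_0,Y,Z)\in\mathcal H$, let $\Gamma(t)$ be the expression in braces in (\ref{adj}). Let $(\widehat Y,\widehat Z)$ solve the ordinary BSDE $-d\widehat Y=\Gamma\,dt-\widehat Z\,dW$, $\widehat Y(T)=\Phi_x(x(T))$, and put $\widehat p=(\widehat Y(0),\widehat Y,\widehat Z)$. The tower property and a shift of time give
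\[
\E\int_0^T\big(\langle l_x,w\rangle+\langle(Y,Z),\Lambda w\rangle\big)dt=\E\int_0^T\langle\Gamma,w\rangle dt.
\]
Together with It\^o's formula for $\langle\widehat Y,w\rangle$, this yields $\ell(w)-\langle p,\mathcal A_0w\rangle_{\mathcal H}=\langle\widehat p-p,w\rangle_{\mathcal H}$. Thus $(Y,Z)$ solves (\ref{adj}) and $y_0=Y(0)$ exactly when
\begin{equation}\label{dual}
\ell(w)=\langle p,\mathcal A_0w\rangle_{\mathcal H}\qquad\text{for all }w\in\mathcal H.
\end{equation}
As $\mathcal A_0$ is invertible, there is exactly one such $p$.

Finally, let $v$ be another control, $v^\epsilon=\bar v+\epsilon(v-\bar v)$, and let $x^\epsilon$ be the state of $v^\epsilon$. It solves the equation for $\bar v$ up to an error of at most $C\epsilon$. By (\ref{stab}), $w^\epsilon=(x^\epsilon-x)/\epsilon$ satisfies $\E\sup|w^\epsilon|^2\le C$. By Taylor's formula,
\[
\mathcal A_0w^\epsilon=\big(0,\,(b_v,\sigma_v)(v-\bar v)+r^\epsilon\big),\qquad|r^\epsilon|\le o^\epsilon\,\big(1+|w^\epsilon|+|w^\epsilon_{\delta^+}|\big),
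\]
where the processes $o^\epsilon$ are uniformly bounded and tend to $0$ in $dt\otimes d\mathbb P$-measure. The Cauchy--Schwarz inequality and dominated convergence give $\E\int_0^T\langle(Y,Z),r^\epsilon\rangle dt\to0$. Expanding $J$ in the same way and using (\ref{dual}), we obtain
\[
\frac{J(v^\epsilon)-J(\bar v)}{\epsilon}=\ell(w^\epsilon)+\E\int_0^T\langle l_v,v-\bar v\rangle dt+o(1)=\int_0^T\langle\E[H_v(t)],v(t)-\bar v(t)\rangle dt+o(1).
\]
If $\bar v$ is optimal, the last integral is nonpositive for every control $v$. Take $v$ equal to a point of a countable dense subset of $U$ on an arbitrary Borel set of times, and equal to $\bar v$ elsewhere. This gives the maximum condition.
\end{proof}

\end{document}
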